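\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\cpf}{\mathcal{C}^{PF}}
\newcommand{\cnf}{\mathcal{C}^{NF}_q}
\newcommand{\fq}{\mathbb{F}_q}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Field Size, Spare Buffers and Feedback in Finite-Buffer Line Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work compares random linear coding without feedback to the optimal scheme with hop-by-hop feedback in finite-buffer line networks with independent memoryless erasures. Throughput is measured in innovative packets, with no charge for coding vectors. Vellambi, Torabkhani and Fekri showed that, for each fixed network, the two throughputs agree in the limit of infinite field size. Here the field $\fq$ is fixed, and each coding relay has $c\ge0$ spare buffer slots. The worst relative loss of their coding scheme, over all lengths, buffer sizes and erasure probabilities, is shown to lie between $q^{-(c+1)/2}$ and $4q^{-(c+1)/2}$. Without spare slots it equals $2\sqrt{2/q}-4/q+O(q^{-3/2})$. Two consequences are derived, both independent of the number of hops. First, if all buffers hold at least $m\ge44$ packets, the loss without spare slots is $O((1+\log_q m)/m^2)$, which is tight up to the logarithm for fixed $q$. Second, if the buffers are bounded and the erasure probabilities are bounded away from $0$ and $1$, coding exceeds the feedback capacity of the original network with one spare slot and a fixed field, or with a fixed number of spare slots and the binary field.
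\end{abstract}

\section{Introduction}
A relay with a finite buffer must keep deciding what to forget. With hop-by-hop acknowledgements the decision is easy, because a packet can be deleted once the next node has stored it. Without acknowledgements, the relay can mix every arriving packet into its buffer and send random linear combinations of the contents. Over a finite field, some of these combinations are redundant and some updates cancel useful information. Such failures occur at every hop, and their effects spread in both directions through starvation and blocking. This work determines how much throughput they can cost.

Random linear coding achieves the min-cut rate when memory is unlimited~\cite{Ho,LMKE}. Its finite-memory form is due to Lun \emph{et al.}~\cite{Lun}, who analyzed a single coding node. Vellambi, Torabkhani and Fekri~\cite[Thm.~5]{VTF} proved that on every fixed line network its throughput tends to the feedback capacity as the field size $q$ grows. Their proof uses the continuity of a stationary distribution, and it gives no bound that is uniform over networks. The large-field model was extended to acyclic networks in~\cite{TVBF}. Haeupler, Kim and M\'edard~\cite{HKM} proved that finite-memory coding is optimal for every communication schedule on every topology, provided that the field grows with the size of the instance. Haeupler and M\'edard~\cite{HM} obtained order-optimal dissemination times with either the field or the memory growing with the number of nodes. These results do not show how close coding comes to the feedback capacity when the field and the buffers are fixed and the line is arbitrarily long.

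Our tools come from interacting particle systems. The stochastic six-vertex model carries suitable Bernoulli product measures to product measures~\cite{GS}, \cite[Lemma~A.2]{Agg}, and Bernoulli variables with odds in geometric progression appear in its higher-spin version~\cite{IMS}. We borrow both ideas. The jump probabilities that arise from coding also resemble those of the generalized exclusion process in~\cite{CGRS}, \cite[Sec.~3.5]{Buf}. A line network with unequal links and buffers does not in general have a product-form steady state, however. Our main step is to construct a product measure that changes in time and follows the trajectory of the feedback scheme. The two schemes can then be compared without computing either throughput.

The contributions are as follows. We replace the limit in~\cite[Thm.~5]{VTF} by an explicit inequality whose factor depends only on $q$ and on the number $c$ of spare slots per relay. The inequality holds, in expectation over the coding coefficients, for every individual erasure pattern. A converse for the same coding scheme shows that the worst relative loss has order exactly $q^{-(c+1)/2}$, and identifies its first two terms when $c=0$. We then show that the loss decays almost quadratically in the smallest buffer size over every field. Finally, we give a condition, free of the number of hops, under which spare slots remove the loss altogether.

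Section~\ref{sec:model} defines the two schemes. Section~\ref{sec:main} states the bounds on the loss, and Section~\ref{sec:trade} discusses the exchange between field size and buffer size. Section~\ref{sec:conc} lists what remains open. All proofs are in the appendices.

\section{Network Model and Problem Statement}\label{sec:model}
We use the model of~\cite{VTF}. The nodes are $v_0,\ldots,v_h$ with $h\ge2$, and link $i$ leads from $v_{i-1}$ to $v_i$. Let $X_i(l)=1$ if link $i$ delivers its packet in epoch $l\ge0$, and $X_i(l)=0$ otherwise. These variables are independent, with $\Pr[X_i(l)=0]=\ve_i\in(0,1)$. Relay $v_j$ has $m_j\ge1$ slots, which are initially empty. We write $\mce=(\ve_1,\ldots,\ve_h)$ and $\mcm=(m_1,\ldots,m_{h-1})$, and $\mcm+c$ means that $c$ is added to every buffer size.

A node transmits before it stores. Each epoch therefore consists of $h$ \emph{steps}, in which the links are served in the order $h,h-1,\ldots,1$. A step is \emph{successful} if its packet is not erased. An argument $T$ denotes the value of a quantity after $T$ epochs.

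With perfect feedback, the optimal scheme of~\cite{VTF} moves a packet in a successful step whenever the sender has one and the receiver has room. Let $N_i$ count the packets moved across link $i$, so that $v_j$ holds $n_j=N_j-N_{j+1}$ packets. The step on link $i$ is
\begin{equation}
N_i\leftarrow\min\{N_i+X_i(l),\;N_{i-1},\;N_{i+1}+m_i\},\label{eq:N}
\end{equation}
where the second term is absent for $i=1$ and the third for $i=h$. The feedback capacity is $\cpf(\mce,\mcm)=\lim_T\ex N_h(T)/T$.

Without feedback, we use the coding scheme of~\cite{Lun,VTF}. Packets are identified with their coding vectors over $\fq$, and an empty slot holds the zero vector.
\begin{itemize}
\item[1.] In each epoch the source sends a packet that is linearly independent of all earlier ones.
\item[2.] A relay with contents $P_1,\ldots,P_b$ sends $\sum_k\alpha_kP_k$.
\item[3.] On receiving $Z$, it replaces each $P_k$ by $P_k+\beta_kZ$.
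\end{itemize}
All coefficients are drawn afresh, uniformly from $\fq$ and independently of the erasures. The destination keeps everything it receives. As in~\cite{VTF}, the cost of conveying coding vectors is not counted.

Let $W_i$ be the span of the packets held by $v_i,\ldots,v_h$, and let $D_i=\dim W_i$. Following~\cite{VTF}, the \emph{occupancy} of $v_j$ is $\eta_j=D_j-D_{j+1}$. It lies between zero and the buffer size of $v_j$. The throughput is\footnote{The limit exists because the space of linear relations among the relay slots, taken modulo $W_h$, is a finite Markov chain, and its state determines the expected increment of $D_h$ in the next epoch.} $\cnf=\lim_T\ex D_h(T)/T$.

Our object of study is the worst-case ratio
\begin{equation}
\Gamma(q,c)=\inf_{h,\mce,\mcm}\frac{\cnf(\mce,\mcm+c)}{\cpf(\mce,\mcm)},
\end{equation}
where $q$ is a prime power and $c\ge0$ is an integer. Throughout,
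\[
\vp(k)=1-q^{-k},\qquad \gamma(\lambda)=\frac{1-\lambda}{1+\lambda},
\]
and $q^{-\infty}=0$. We write $p=\min_i(1-\ve_i)$ for the min-cut rate.

\section{Throughput of Line Networks without Feedback}\label{sec:main}
We first describe one step of the coded network over a finite field. We then bound $\Gamma(q,c)$ from both sides, and finally turn to large buffers.

\subsection{Dynamics of Occupancy}
Consider a coded network with buffer sizes $b_1,\ldots,b_{h-1}$. Just before a step on link $i$, let $u=\eta_{i-1}$ be the occupancy of the sender and $w=b_i-\eta_i$ the vacancy of the receiver. Set $u=\infty$ if $i=1$, and $w=\infty$ if $i=h$.

\begin{lem}\label{lem:step}
A successful step on link $i$ changes only $D_i$, and by at most one. Given the past,
\begin{align*}
\Pr[D_i\text{ increases}]&=\vp(u)\vp(w),\\
\Pr[D_i\text{ decreases}]&\le q^{-u-w-1}.
\end{align*}
A decrease is impossible if $u=b_{i-1}$ or $w=b_i$.
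\end{lem}
\begin{IEEEproof}
Given in Appendix~\ref{app:step}.
\end{IEEEproof}

With equal buffers in the two schemes, $D$ satisfies (\ref{eq:N}) as an upper bound. Hence $D_i\le N_i$ at all times, and $\cnf(\mce,\mcm)\le\cpf(\mce,\mcm)$. The reverse comparison is harder because innovative packets can both stall and move backwards.

\subsection{Bounds on the Worst-Case Loss}
The following is the main result.

\begin{thm}\label{thm:main}
Let $q$ be a prime power, let $c\ge0$, and put
\[
\lambda_+=\sqrt{\frac{2}{q^c(q-1)}}.
\]
Fix any $h$, any $\mcm$ and any erasure pattern $\{X_i(l)\}$. Run the feedback scheme with buffers $\mcm$ and the coding scheme with buffers $\mcm+c$ on this pattern. Then, for every $T$,
\begin{equation}
\ex D_h(T)\ge\gamma(\lambda_+)N_h(T)-\sum_{j=1}^{h-1}\Big(\lambda_+m_j+\frac c2\Big),\label{eq:path}
\end{equation}
where the expectation is over the coding coefficients. Consequently, for every $\mce$,
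\begin{equation}
\cnf(\mce,\mcm+c)\ge\gamma(\lambda_+)\,\cpf(\mce,\mcm).\label{eq:main}
\end{equation}
\end{thm}
\begin{IEEEproof}
Given in Appendix~\ref{app:main}.
\end{IEEEproof}

The factor $\gamma(\lambda_+)$ is positive unless $(q,c)$ is $(2,0)$, $(2,1)$ or $(3,0)$. Since (\ref{eq:path}) holds pattern by pattern, it also covers bursty or correlated erasures that are independent of the coefficients.

The proof builds a noisy copy of the feedback network. Each slot of the copy shows the wrong status, full or empty, with probability $\lambda_+/(1+\lambda_+)$, and the spare slots are filled with odds in geometric progression. We give the copy a dynamics under which its nodes stay independent. It moves $\gamma(\lambda_+)$ packets on average for each packet that the feedback scheme moves, and it can be coupled so that it never overtakes the coded network.

The next result shows that long lines with unit buffers and rare erasures come close to this guarantee.

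\begin{thm}\label{thm:conv}
Let $\lambda_-=\sqrt{2q-1}/q$ if $c=0$, and $\lambda_-=q^{-(c+1)/2}$ if $c\ge1$. For $\mcm=(1,\ldots,1)$ and every $\mce$,
\[
\cnf(\mce,\mcm+c)\le\gamma(\lambda_-)+O(h^{-1/6}),
\]
where the implied constant depends only on $c$. On the other hand, $\cpf(\mce,\mcm)\ge1-\sum_i\ve_i$.
\end{thm}
\begin{IEEEproof}
Given in Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{cor}\label{cor}
For every prime power $q$ and every $c\ge0$, we have $\gamma(\lambda_+)\le\Gamma(q,c)\le\gamma(\lambda_-)$. In particular,
\begin{equation}
q^{-(c+1)/2}\le1-\Gamma(q,c)\le4q^{-(c+1)/2},\label{eq:order}
\end{equation}
and, as $q\to\infty$,
\begin{equation}
1-\Gamma(q,0)=2\sqrt{2/q}-4/q+O(q^{-3/2}).\label{eq:sharp}
\end{equation}
\end{cor}
\begin{IEEEproof}
The lower bound on $\Gamma$ is (\ref{eq:main}). For the upper bound, take $\ve_i=h^{-2}$ in Theorem~\ref{thm:conv} and let $h\to\infty$. Next, $1-\gamma(\lambda)=2\lambda/(1+\lambda)$. So (\ref{eq:order}) follows from $q^{-(c+1)/2}\le\lambda_-<1$ and $\lambda_+\le2q^{-(c+1)/2}$. For $c=0$, both $\lambda_+$ and $\lambda_-$ equal $\sqrt{2/q}+O(q^{-3/2})$, which gives (\ref{eq:sharp}).
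\end{IEEEproof}

Thus the convergence in~\cite[Thm.~5]{VTF} is uniform over all line networks, and (\ref{eq:sharp}) is its exact uniform rate.

\subsection{Networks with Large Buffers}
A relay with a large buffer can regard a few of its own slots as spare. To bound what this costs, we need two facts about the feedback scheme.

\begin{lem}\label{lem:fb}
For every line network, with $m=\min_jm_j$, the following hold.
\begin{itemize}
\item[a.] The map $s\mapsto\cpf(\mce,\mcm+s)$ is nondecreasing and concave on the integers $s>-m$.
\item[b.] $p(1-7/m)\le\cpf(\mce,\mcm)\le p$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Given in Appendix~\ref{app:fb}.
\end{IEEEproof}

Concavity in the buffer sizes is classical for tandem queues~\cite{MS}, and arbitrarily long tandems with blocking were studied by Martin~\cite{Mar}. We prove the lemma to have explicit constants in the present model.

\begin{thm}\label{thm:large}
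For every $q$ and every line network with $m=\min_jm_j\ge44$,
\[
1-\frac{\cnf(\mce,\mcm)}{\cpf(\mce,\mcm)}\le\frac{4+120\log_qm}{m^2}.
\]
For the two-hop network with buffer size $m\ge1$ and $\ve_1=\ve_2=\ve$, the left-hand side is at least $\ve^2/(qm(m+1))$.
\end{thm}
\begin{IEEEproof}
Given in Appendix~\ref{app:large}.
\end{IEEEproof}

With identical links of a fixed erasure probability, finite buffers alone cost a fraction of order $1/m$ of the min-cut rate (see (\ref{eq:delta}) below). The further cost of giving up feedback is therefore of smaller order, even for binary coding on a line of any length.

\section{Field Size versus Buffer Size}\label{sec:trade}
Table~\ref{tab} evaluates Corollary~\ref{cor}. With one-byte coefficients and no spare slots, the worst line networks lose about $16\%$ of their feedback capacity. One spare slot reduces the loss to less than $1.2\%$ on every line network. Seventeen spare slots keep it below $0.8\%$ with XOR operations alone.

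\begin{table}[h]
\centering
\caption{Bounds on $\Gamma(q,c)$, rounded outwards}\label{tab}
\begin{tabular}{cccc}
\hline
$q$&$c$&Lower bound&Upper bound\\
\hline
256&0&0.8372&0.8378\\
256&1&0.9889&0.9923\\
256&2&0.9993&0.9996\\
2&17&0.9922&0.9962\\
\hline
\end{tabular}
\end{table}

The worst networks are those whose feedback capacity is already close to the min-cut rate. On all others, a finite field removes the loss entirely.

\begin{thm}\label{thm:beat}
Suppose that $\cpf(\mce,\mcm)\le(1-\delta)p$ with $0<\delta<1$. If $c\ge1$ and $q^c\ge(11/\delta)^4$, then
\[
\cnf(\mce,\mcm+c)>\cpf(\mce,\mcm).
\]
If all $\ve_i$ equal $\ve$ and $m=\min_jm_j$, one may take
\begin{equation}
\delta=\ve/(m+\ve).\label{eq:delta}
\end{equation}
If all $\ve_i$ lie in $[\ve_*,1-\ve_*]$ with $\ve_*>0$ and all $m_j\le m^*$, one may take a $\delta$ that depends only on $\ve_*$ and $m^*$.
\end{thm}
\begin{IEEEproof}
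Given in Appendix~\ref{app:beat}.
\end{IEEEproof}

The condition involves only the product $c\log q$. It can be met with one spare slot and a sufficiently large field, or with the binary field and $\lceil4\log_2(11/\delta)\rceil$ spare slots.

\section{Conclusions}\label{sec:conc}
The worst-case cost of replacing feedback by finite-memory random linear coding on a line network was shown to have order $q^{-(c+1)/2}$, with exact leading terms for $c=0$. Three gaps remain. For $c\ge1$, the parameters $\lambda_+$ and $\lambda_-$ differ by the factor $\sqrt{2q/(q-1)}\le2$. For fixed $q$, the two bounds in Theorem~\ref{thm:large} differ by a factor of order $\log m$. Finally, our converses concern the scheme of Section~\ref{sec:model}, and another scheme without feedback may lose less.

\appendices
\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
Let $Z$ be the delivered packet. For $j>i$, the generators of $W_j$ do not change. For $j<i$, the space $W_j$ contains $Z$ both before and after the step, so it does not change either.

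If $i>1$, the image of $Z$ in $W_{i-1}/W_i$ is uniform, so $\Pr[Z\in W_i]=q^{-u}$. This also holds for $i=1$. The case $i=h$ follows at once.

Let $i<h$, and work modulo $W_{i+1}$. For $x\in\fq^{b_i}$ write $Px=\sum_kx_kP_k$, where the $P_k$ are the contents of $v_i$. The map $P$ has rank $\eta_i$, and its kernel $K$ has dimension $w$. The step replaces $P$ by
\[
x\mapsto Px+(\beta\cdot x)Z,
\]
which changes the rank by at most one. The event $\beta\perp K$ has probability $q^{-w}$ and is independent of $Z$.
\begin{itemize}
\item[1.] If $\beta\not\perp K$, the new image contains $Z$, so it is spanned by $Z$ and the old image. The rank cannot decrease, and it increases exactly when $Z\notin W_i$.
\item[2.] If $\beta\perp K$, the new kernel contains $K$, so the rank cannot increase. A decrease requires some $x\notin K$ with $Px=-(\beta\cdot x)Z$. This forces $\beta\cdot x\ne0$ and $Z\in W_i$. For $Z\in W_i$, choose $y$ with $Py=Z$, independently of $\beta$. Then $x+(\beta\cdot x)y\in K$, and taking the product with $\beta$ gives $\beta\cdot y=-1$. Given $Z$ and $\beta\perp K$, the variable $\beta\cdot y$ is either zero or uniform. So the last event has conditional probability at most $1/q$.
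\end{itemize}
This proves both formulas. A decrease of $D_i$ raises $u$ and $w$ by one, which is impossible if $u=b_{i-1}$ or $w=b_i$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{A Family of Distributions}
For the moment let $\lambda\in(0,1)$ be arbitrary. Put
\[
\rho=\frac1{1+\lambda},\quad \gamma=\gamma(\lambda)=\rho^2(1-\lambda^2),\quad\theta=q^{-c-1}.
\]
A Bernoulli variable with \emph{odds} $o$ equals one with probability $o/(1+o)$. For $0\le n\le m$, let $\mu_{m,n}$ be the mass function of a sum of $m+c$ independent Bernoulli variables with odds $o_0,\ldots,o_{m+c-1}$, where
\[
o_k=q^{(c-1)/2-k}\qquad(0\le k<c),
\]
$n$ of the remaining odds equal $1/\lambda$, and the other $m-n$ equal $\lambda$. This function is positive on $\{0,\ldots,m+c\}$ and zero elsewhere. The first $c$ odds are closed under inversion, so
\begin{equation}
\zeta\sim\mu_{m,n}\ \Longrightarrow\ m+c-\zeta\sim\mu_{m,m-n}.\label{eq:sym}
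\end{equation}

Let $n,n'\ge1$, and put $A=\mu_{m-1,n-1}$ and $B=\mu_{m'-1,n'-1}$. Splitting off one Bernoulli variable gives
\begin{equation}
\begin{aligned}
\mu_{m,n}(a)&=\rho\,[A(a-1)+\lambda A(a)],\\
\mu_{m,n-1}(a)&=\rho\,[\lambda A(a-1)+A(a)],
\end{aligned}\label{eq:split}
\end{equation}
and likewise for $B$. On multiplying out, the mixed terms cancel and
\begin{multline}
\mu_{m,n-1}(a)\mu_{m',n'-1}(a')-\mu_{m,n}(a)\mu_{m',n'}(a')\\
=\gamma A(a)B(a')-\gamma A(a-1)B(a'-1).\label{eq:exch}
\end{multline}

If $\lambda_+\ge1$, the theorem is trivial. For the rest of this appendix let $\lambda=\lambda_+<1$, so that
\begin{equation}
\lambda^2(1-1/q)=2\theta.\label{eq:lam}
\end{equation}
Put $\sigma=\lambda$ if $c\ge1$, and $\sigma=\lambda/2$ if $c=0$.

\begin{lem}\label{lem:ratio}
We have $q\sigma^2\le1$. For $0\le n\le m$ and $0\le a<m+c$,
\[
\mu_{m,n}(a)\le\sigma\,(q^{a+1}-1)\,\mu_{m,n}(a+1).
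\]
\end{lem}
\begin{IEEEproof}
For $c=0$, $q\sigma^2=q/(2(q-1))\le1$. For $c\ge1$, $q\sigma^2=2/(q^{c-1}(q-1))$. This is at most one unless $(q,c)=(2,1)$, which is excluded by $\lambda<1$.

Next, $1/o_k\le\sigma(q-1)q^k$ for all $k$. For $k<c$, squaring reduces this to $q\le2(q-1)$. For $k\ge c$, it follows from $1/o_k\le1/\lambda=(\lambda/2)(q-1)q^c$.

The mass $\mu_{m,n}(a)$ is proportional to $e_a=\sum_{|S|=a}\prod_{k\in S}o_k$. Every index set $S$ of size $a$ misses some $k\in\{0,\ldots,a\}$. For a fixed $k$, the sets that miss $k$ have total weight at most $e_{a+1}/o_k$. Therefore
\[
e_a\le e_{a+1}\sum_{k=0}^a\frac1{o_k}\le\sigma(q^{a+1}-1)e_{a+1},
\]
as claimed.
\end{IEEEproof}

\subsection{The Comparison Chain}
The erasure pattern is fixed, so the feedback occupancies $n_j$ are deterministic. We construct an integer-valued Markov chain $(H_1,\ldots,H_h)$ with the following property after every step.
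\begin{itemize}
\item[(P)] The differences $\zeta_j=H_j-H_{j+1}$ are independent, and $\zeta_j\sim\mu_{m_j,n_j}$.
\end{itemize}
Initially, set $H_1=0$ and draw the $\zeta_j$ independently from $\mu_{m_j,0}$. Then $H_i\le0=D_i$ for all $i$. The first $c$ Bernoulli variables have total mean $c/2$, so
\begin{equation}
\ex H_h(0)\ge-\sum_j(\lambda m_j+c/2).\label{eq:init}
\end{equation}

An erased step changes nothing. For a successful step on link $i$, put $\tilde u=\zeta_{i-1}$ and $\tilde w=m_i+c-\zeta_i$. If $i=1$ or $i=h$, draw the missing variable independently from $\mu_{1,1}$, and discard it after the step. By (P) and (\ref{eq:sym}), $\tilde u$ and $\tilde w$ are independent, with laws
\[
\mu=\mu_{m,n},\qquad\nu=\mu_{m',n'}.
\]
Here $(m,n)=(m_{i-1},n_{i-1})$ and $(m',n')=(m_i,m_i-n_i)$, with $(1,1)$ in place of a missing pair. The feedback scheme moves a packet exactly when $n,n'\ge1$. Call such a step \emph{productive}.

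For $0\le a<m+c$ and $0\le a'<m'+c$, define
\begin{align*}
R(a,a')&=q^{-a-a'-1}\mu(a)\nu(a'),\\
J(a,a')&=\begin{cases}\gamma A(a)B(a')&\text{if the step is productive,}\\0&\text{otherwise,}\end{cases}
\end{align*}
with $A$ and $B$ as in (\ref{eq:split}). For each such pair $(a,a')$, the chain has two moves.
\begin{itemize}
\item[1.] From $(\tilde u,\tilde w)=(a,a')$, it lowers $H_i$ by one with probability $q^{-a-a'-1}$. This leads to $(a+1,a'+1)$.
\item[2.] From $(a+1,a'+1)$, it raises $H_i$ by one with probability
\begin{equation}
\frac{R(a,a')+J(a,a')}{\mu(a+1)\nu(a'+1)}.\label{eq:up}
\end{equation}
This leads to $(a,a')$.
\end{itemize}
There are no other moves.

\begin{lem}\label{lem:rate}
The quantity (\ref{eq:up}) is at most $\vp(a+1)\vp(a'+1)$.
\end{lem}
\begin{IEEEproof}
Put $F=\vp(a+1)\mu(a+1)\,\vp(a'+1)\nu(a'+1)$. We must show that $R+J\le F$.

Lemma~\ref{lem:ratio} gives $q^{-a}\mu(a)\le q\sigma\,\vp(a+1)\mu(a+1)$, and likewise for $\nu$. Hence $R\le q\sigma^2F\le F$, which settles the unproductive steps.

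For a productive step, we claim that
\begin{align}
q^{-a}\mu(a)&\le\rho\lambda A(a),\label{eq:one}\\
\vp(a+1)\mu(a+1)&\ge\rho(1-\theta)A(a).\label{eq:two}
\end{align}
Since $\sigma\le\lambda$, Lemma~\ref{lem:ratio} gives $A(a-1)\le\lambda(q^a-1)A(a)$, which is trivial for $a=0$. With (\ref{eq:split}), this proves (\ref{eq:one}).

By (\ref{eq:split}), the left-hand side of (\ref{eq:two}) is
\[
\rho\,\vp(a+1)[A(a)+\lambda A(a+1)].
\]
If $a<m+c-1$, then $\lambda A(a+1)\ge A(a)/(q^{a+1}-1)$, so this is at least $\rho A(a)$. If $a=m+c-1$, then $a\ge c$ and $\vp(a+1)\ge1-\theta$. This proves (\ref{eq:two}).

The same bounds hold for $\nu$ and $B$. Using (\ref{eq:lam}),
\begin{align*}
F-R&\ge\rho^2\big[(1-\theta)^2-\lambda^2/q\big]A(a)B(a')\\
&\ge\rho^2(1-\lambda^2)A(a)B(a')=J,
\end{align*}
as required.
\end{IEEEproof}

In any state, the two moves have total probability at most $\vp(\tilde u)+q^{-\tilde u-1}\le1$. The chain is therefore well defined.

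The net probability flow from $(a+1,a'+1)$ to $(a,a')$ is $J(a,a')$. An unproductive step thus preserves the law of $(\tilde u,\tilde w)$. By (\ref{eq:exch}), a productive step changes it to the product of $\mu_{m,n-1}$ and $\mu_{m',n'-1}$, which matches the new feedback occupancies. The other $\zeta_j$ are unchanged and remain independent of this pair, so (P) is preserved.

The expected increment of $H_i$ is $\sum_{a,a'}J(a,a')$. This is $\gamma$ in a productive step and zero otherwise. Hence
\begin{equation}
\ex H_h(T)=\ex H_h(0)+\gamma N_h(T).\label{eq:mean}
\end{equation}

\subsection{The Coupling}
In each successful step, draw a fresh uniform $U\in[0,1]$. Each of $H_i$ and $D_i$ increases if $U$ is below its conditional probability of increasing, and decreases if $1-U$ is below its conditional probability of decreasing. The coding coefficients are then drawn from their conditional law given the change of $D_i$. Both processes keep their own laws.

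Suppose that $H_j\le D_j$ for all $j$ before a step on link $i$. There are three cases.
\begin{itemize}
\item[1.] \underline{$H_i=D_i$}: Then $\tilde u\le u$ and $\tilde w\le w$. By Lemmas~\ref{lem:step} and~\ref{lem:rate}, $D_i$ increases whenever $H_i$ does. If $D_i$ can decrease, then $1<i<h$, $u<m+c$ and $w<m'+c$. In that case $H_i$ decreases with probability $q^{-\tilde u-\tilde w-1}\ge q^{-u-w-1}$, so it decreases whenever $D_i$ does.
\item[2.] \underline{$H_i=D_i-1$}: Then $\tilde u\le u+1$. So $H_i$ increases with probability at most $1-q^{-u-1}$, while $D_i$ decreases with probability at most $q^{-u-1}$. These two events are disjoint.
\item[3.] \underline{$H_i\le D_i-2$}: One step cannot reverse the order.
\end{itemize}
Thus $H_h(T)\le D_h(T)$, and (\ref{eq:path}) follows from (\ref{eq:init}) and (\ref{eq:mean}). Averaging over the erasures, dividing by $T$ and letting $T\to\infty$ gives (\ref{eq:main}).

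\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
The recursion (\ref{eq:N}) is monotone and commutes with adding a constant to all $N_i$. Each erasure therefore lowers $N_h(T)$ by at most one. Without erasures, $N_h(T)\ge T-h$. This proves the bound on $\cpf$.

For $\cnf$, we compare the coded network on short windows with a faster chain in equilibrium. Such local comparisons are standard for attractive particle systems~\cite{Rez}. Fix the erasure pattern, put $b=c+1$, and use the notation of (\ref{eq:sym})--(\ref{eq:exch}) with $\lambda=\lambda_-$. Implied constants depend only on $b$.

\subsection{A Faster Chain}
Let $A=\mu_{0,0}$ and $\mu=\mu_{1,1}$. The $q$-binomial theorem gives
\[
\frac{A(a+1)}{A(a)}=q^{a-(c-1)/2}\,\frac{q^{c-a}-1}{q^{a+1}-1},\qquad0\le a\le c.
\]
Hence $\lambda A(a+1)/A(a)=(1-q^{a-c})/(q^{a+1}-1)$, where both sides vanish if $c=0$. By (\ref{eq:split}),
\begin{equation}
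\vp(a+1)\mu(a+1)=\rho(1-\theta)A(a).\label{eq:eq}
\end{equation}

Define $\zeta_j$, $\tilde u$ and $\tilde w$ from a vector $H$ as in Appendix~\ref{app:main}. A \emph{fast update} of an interior link $j$ never lowers $H_j$. From $(\tilde u,\tilde w)=(a+1,a'+1)$, it raises $H_j$ by one with probability
\[
\frac{\gamma A(a)A(a')}{\mu(a+1)\mu(a'+1)},
\]
and it does nothing if $\tilde u\tilde w=0$. This probability is at most one, because $\mu(a+1)\ge\rho A(a)$ and $\gamma\le\rho^2$. It is at least $\vp(\tilde u)\vp(\tilde w)$, by (\ref{eq:eq}) and $(1-\theta)^2\le1-\lambda^2$.

Suppose that $H\ge D$ at $j-1$, $j$ and $j+1$. If $H_j=D_j$, then $\tilde u\ge u$ and $\tilde w\ge w$. So a fast update can be coupled to any step on link $j$, erased or not, in a way that preserves $H_j\ge D_j$.

For $z>0$ and $k\in\{0,1\}$, let $\mu_k^z(a)$ be the mass function proportional to $z^a\mu_{1,k}(a)$. This multiplies all odds by $z$. By (\ref{eq:sym}) and (\ref{eq:exch}), a fast update changes the law of $(\zeta_{j-1},\zeta_j)$ as
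\begin{equation}
\mu_1^z\times\mu_0^z\ \longmapsto\ \mu_0^z\times\mu_1^z\label{eq:swap}
\end{equation}
when $z=1$. The update preserves $\zeta_{j-1}+\zeta_j$, so (\ref{eq:swap}) holds for every $z$. The expected increment of $H_j$ is the difference of the two means, namely
\begin{equation}
\frac z{z+\lambda}-\frac{\lambda z}{1+\lambda z}=\frac{1-\lambda^2}{1+\lambda^2+\lambda(z+1/z)}\le\gamma.\label{eq:flux}
\end{equation}
The average $d(z)$ of the two means is continuous in $z$. It tends to $0$ as $z\to0$ and to $b$ as $z\to\infty$.

\subsection{Reordering the Steps}
Give the step on link $i$ in epoch $l$ the \emph{level} $2l+h-i$, and perform the steps in order of level. Steps on equal or adjacent links keep their relative order. Other steps involve disjoint nodes and commute. Hence the destination receives the same packets as before.

Lemma~\ref{lem:step} still applies, since its proof does not use the order of the steps. The links in one level have the same parity, the parities alternate, and two levels amount to one epoch. Steps missing from the first levels are treated as erased.

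\subsection{A Barrier}
We may assume that $h$ is large. Let $r$ be the largest even integer with $r^2+2r\le h$. Choose $d_1,\ldots,d_{h-1}\in[0,b]$ with $d_j=b$ for $j\le r$, with $d_j=0$ for $j\ge h-r$, and with $|d_j-d_{j+1}|\le b/r^2$. Put
\[
\psi_i=\sum_{j\ge i}d_j,\qquad\Psi=\max_i\,(D_i-\psi_i).
\]
The increment of $D-\psi$ from $j$ to $j+1$ is $d_j-\eta_j$. It is nonnegative for $j\le r$ and nonpositive for $j\ge h-r$. So the maximum is always attained at some $i$ with $r<i\le h-r$.

Consider a block of $r$ levels, numbered $1,\ldots,r$. Condition on the past, and let $\Psi_0$ be the initial value of $\Psi$. Fix $i$ with $r<i\le h-r$, and choose $z$ with $|d(z)-d_i|\le1/r$. Define $H_j$ for $|j-i|\le r$ by setting
\[
H_i=\lceil\Psi_0+\psi_i+r^{2/3}\rceil
\]
and drawing the $\zeta_j$ independently. Use $\mu_0^z$ if $j$ has the parity of the links in level $1$, and $\mu_1^z$ otherwise.

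By Hoeffding's inequality~\cite{Hoe}, a sum of at most $r$ independent variables in $[0,b]$ deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/(rb^2)}$. On the window we have $\ex[H_j-H_i]=\psi_j-\psi_i+O(1)$. Therefore, except with probability $e^{-\Omega(r^{1/3})}$,
\begin{equation}
H_j\ge\Psi_0+\psi_j\ge D_j\quad\text{for all }|j-i|\le r.\label{eq:start}
\end{equation}

At level $s$, apply a fast update to each link $j$ of that level's parity with $|j-i|\le r-s$. If (\ref{eq:start}) holds, the coupling gives $H_j\ge D_j$ for all $|j-i|\le r-s$ after level $s$. In particular, $H_i\ge D_i$ at the end of the block.

For $s\ge2$, both neighbors of a link updated at level $s$ were updated at level $s-1$. By induction, every update is an instance of (\ref{eq:swap}), and the $\zeta_j$ remain independent. Link $i$ is updated $r/2$ times, so by (\ref{eq:flux}) the total increment of $H_i$ has mean at most $\gamma r/2$. Since $H_{i+r}$ never moves, this increment is the difference between the final and initial values of $\zeta_i+\cdots+\zeta_{i+r-1}$. Hoeffding's inequality applies to each of these two sums. Hence, at the end of the block,
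\[
D_i-\psi_i\le\Psi_0+\gamma r/2+3r^{2/3},
\]
except with probability $e^{-\Omega(r^{1/3})}$.

This estimate concerns the coded network alone, so we may take a union bound over the $O(r^2)$ values of $i$. Also, $\Psi$ never grows by more than $r$ in a block. Its expected growth per block is therefore at most $\gamma r/2+O(r^{2/3})$. A block amounts to $r/2$ epochs, and $D_h\le\Psi$. Thus $\cnf\le\gamma+O(r^{-1/3})=\gamma+O(h^{-1/6})$.

\section{Proof of Lemma~\ref{lem:fb}}\label{app:fb}
(a) Fix the erasure pattern. By induction on (\ref{eq:N}), each $N_i(T)$ is a minimum of finitely many nondecreasing affine functions of $\mcm$. Expectations and limits preserve monotonicity and concavity.

(b) The upper bound holds because $N_h(T)\le\sum_{l<T}X_i(l)$ for each $i$. For the lower bound we may assume $m\ge8$. Since (\ref{eq:N}) is also monotone in the $X_i(l)$, we may further assume that all $m_j=m$ and all $1-\ve_i=p$. Put $t=6/(m-2)$, $x_i=N_i+im/2$ and $y_i=e^{-tx_i}$, and define
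\[
S=\sum_{i<h}\sqrt{y_iy_{i+1}},\qquad\Phi(x)=\sum_iy_i-\frac S2.
\]
Since $S\le\sum_iy_i$, we have $\Phi\ge\frac12\sum_iy_i\ge S/2$. Moreover,
\[
\frac{\partial\Phi}{\partial x_i}=ty_i\Big[\frac14\sum_{j:|j-i|=1}e^{t(x_i-x_j)/2}-1\Big].
\]
Because $e^{3/2}>4$, this derivative is nonnegative whenever $x_i-x_j\ge m/2-1$ for some neighbor $j$.

Let $x$ be the state at the start of an epoch, $X$ the channel vector, and $Y\le X$ the vector of increments of $N$. If $Y_i<X_i$, then $n_{i-1}=0$ or $n_i=m$ at the start of the epoch. In either case $x_i-x_j=m/2$ for a neighbor $j$, so $\partial\Phi/\partial x_i\ge0$ throughout $x+[0,1]^h$. It follows that $\Phi(x+Y)\le\Phi(x+X)$.

Let $\kappa=\ex e^{-tX_1}\le1-pt+pt^2/2$, and let
\[
V=\operatorname{Var}(e^{-tX_1/2})=p(1-p)(1-e^{-t/2})^2\le pt^2/4.
\]
The links are independent, so
\begin{align*}
\ex\Phi(x+X)&=\kappa\Phi(x)+VS/2\\
&\le(\kappa+V)\Phi(x)\le e^{-pt(1-3t/4)}\Phi(x).
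\end{align*}
By Jensen's inequality, $e^{-t\ex x_h(T)}\le2\,\ex\Phi(x(T))$. Iterating the last display gives $\cpf\ge p(1-3t/4)\ge p(1-7/m)$.

\section{Proof of Theorem~\ref{thm:large}}\label{app:large}
Put $f(k)=\cpf(\mce,\mcm-k)$, $s=\lfloor m/2\rfloor$ and $c=\lfloor4\log_qm\rfloor$. Since $m\ge44$, we have $c\le s$ and $14/s\le30/m$. Lemma~\ref{lem:fb}(b) gives $f(s)\ge(1-14/m)f(0)$. By concavity,
\[
f(c)\ge\Big(1-\frac{14c}{ms}\Big)f(0)\ge\Big(1-\frac{30c}{m^2}\Big)f(0).
\]
Also $q^{-(c+1)/2}\le m^{-2}$. Applying (\ref{eq:order}) to the buffers $\mcm-c$ gives $\cnf(\mce,\mcm)\ge(1-4/m^2)f(c)$. The two inequalities prove the first claim.

Now let $h=2$ and $\ve_1=\ve_2=\ve=1-p$. By Lemma~\ref{lem:step}, the occupancy at the start of an epoch is a birth--death chain on $\{0,\ldots,m\}$. Its stationary law $\pi$ satisfies
\begin{equation}
\frac{\pi(k+1)}{\pi(k)}=\frac{1-p\vp(k)}{p\vp(k+1)}\cdot\frac{p\vp(m-k)}{1-p\vp(m-k)},\label{eq:bd}
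\end{equation}
and the throughput is $p\sum_k\pi(k)\vp(k)$. The feedback scheme obeys the same formulas with $\vp(k)$ replaced by the indicator of $k>0$. This gives
\begin{equation}
\cpf=pm/(m+\ve).\label{eq:twohop}
\end{equation}

Define $g(0)=1$ and
\begin{equation}
\ve\,\vp(k+1)g(k+1)=(\ve+pq^{-k})g(k).\label{eq:g}
\end{equation}
The last factor in (\ref{eq:bd}) is at most $p/\ve$, so $\pi/g$ is nonincreasing. The function $q^{-k}$ is also nonincreasing. Chebyshev's sum inequality with weights $g$ therefore gives
\[
\sum_{k=0}^m\pi(k)q^{-k}\ge\frac{\sum_{k=0}^mg(k)q^{-k}}{\sum_{k=0}^mg(k)}.
\]
Summing (\ref{eq:g}) over $0\le k<m$ shows that the numerator is at least $\ve g(m)$. Since $g$ is increasing and $g(0)=\ve(1-1/q)g(1)$, the denominator is at most $(m+\ve-\ve/q)g(m)$. Hence
\[
\cnf\le p\,\frac{m-\ve/q}{m+\ve-\ve/q}.
\]
Together with (\ref{eq:twohop}), this yields
\[
1-\frac{\cnf}{\cpf}\ge\frac{\ve^2}{qm(m+\ve-\ve/q)}\ge\frac{\ve^2}{qm(m+1)}.
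\]

\section{Proof of Theorem~\ref{thm:beat}}\label{app:beat}
Let $s=\lceil14/\delta\rceil\le15/\delta$. By Lemma~\ref{lem:fb}(b),
\[
\cpf(\mce,\mcm+s)\ge p(1-\delta/2)\ge\cpf(\mce,\mcm)+p\delta/2.
\]
Concavity gives $\cpf(\mce,\mcm+1)\ge\cpf(\mce,\mcm)+p\delta^2/30$. Apply (\ref{eq:order}) to the buffers $\mcm+1$ with $c-1$ spare slots:
\begin{align*}
\cnf(\mce,\mcm+c)&\ge\cpf(\mce,\mcm+1)-4pq^{-c/2}\\
&\ge\cpf(\mce,\mcm)+p\delta^2\Big(\frac1{30}-\frac4{121}\Big).
\end{align*}
The last term is positive, which proves the first claim.

Deleting terms from the minimum in (\ref{eq:N}) can only increase the $N_i$. So $\cpf(\mce,\mcm)$ is at most the capacity of the two-hop network formed by any relay and its two links. For identical links, choose the relay with the smallest buffer. Then (\ref{eq:twohop}) gives (\ref{eq:delta}).

In general, choose a relay next to a link of rate $p$. Let it have buffer size $m$, incoming erasure probability $\ve'$ and outgoing erasure probability $\ve''$. The stationary law $\pi$ of this two-hop network is positive and continuous in $(\ve',\ve'')\in(0,1)^2$. Its capacity is
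\[
(1-\ve'')(1-\pi(0))=(1-\ve')(1-\ve''\pi(m))<p.
\]
By compactness, the ratio of this capacity to $p$ is bounded away from one for $\ve',\ve''\in[\ve_*,1-\ve_*]$ and $m\le m^*$.

\end{document}
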